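# Width Bounds for Sparse RBF Networks Independent of the Number of Collocation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Pieper and Tian solve nonlinear PDEs with $\ell_1$-regularized Gaussian networks whose centers and bandwidths are free. Their representer theorem bounds the width of a minimizer by a multiple of the number $K$ of collocation points. We prove bounds that do not involve $K$. Let $\alpha\le1$ be the regularization parameter. In dimension $d=1$, every minimizer has at most $C\alpha^{-a}$ neurons, for a fixed exponent $a$. In dimension $d$, a network with $C\alpha^{-a}\log^{d-1}(2/\varepsilon)$ neurons attains the minimum up to a factor $1+\varepsilon$. No convexity, randomness or nondegeneracy is assumed. For $d\ge2$ the power $d-1$ is optimal, and exact minimizers can require a width proportional to $K$. A second bound has the optimal power of $\alpha$, and it leads to a faster convergence rate with width sublinear in $K$. The main tool is a heat equation satisfied by the dual variable.

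## 1. Introduction

This paper concerns the number of neurons that a sparse radial basis function (RBF) network needs in order to solve a boundary value problem

$$
\mathcal E[u]:=E(x,u,\nabla u,\nabla^2u)=0\ \text{ in }D,\qquad \mathcal B[u]:=B(x,u,\nabla u)=0\ \text{ on }\partial D, \tag{1.1}
$$

where $D\subset\mathbb R^d$ is bounded and open.

In the method of Shao, Pieper and Tian (2025), the width is an outcome of the optimization. Their representer theorem shows that a finite width suffices, but its bound grows with every collocation point added. Their computed networks are much smaller than this bound, and they ask for an explanation of the gap. We determine to what extent the dependence on the collocation points can be removed.

*Structure of this section.* The problem and the results are described in Section 1.1. Earlier work is reviewed in Section 1.2, the hypotheses are fixed in Section 1.3, and Section 1.4 is a guide to the remaining sections.

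### 1.1 Summary of approach and contributions

Let $G_\sigma$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\sigma^2I$. Fix $s=d+2+\gamma$ with $\gamma>0$, and a compact set $Y$ containing $D_1=\{y:\operatorname{dist}(y,D)\le1\}$. The features and networks are

$$
\varphi(x;\omega)=\sigma^sG_\sigma(x-y),\qquad u_\mu=\int_\Omega\varphi(\cdot\,;\omega)\,d\mu(\omega),\qquad \omega=(y,\sigma)\in\Omega=Y\times(0,1].
$$

The largest bandwidth has been normalized to one by a dilation. Here $\mu$ is a signed Radon measure with total variation $\|\mu\|$, and its *width* is the cardinality of its support. The functions $u_\mu$ form a Banach space $\mathcal V$ with norm $\|u\|_{\mathcal V}=\inf\{\|\mu\|:u_\mu=u\text{ on }D\}$.

Given nonnegative measures $\nu_1$ on $D$ and $\nu_2$ on $\partial D$, and parameters $\alpha,\lambda>0$, the training problem is

$$
J_*=\min_\mu J(\mu),\qquad J(\mu)=L_\nu(u_\mu)+\alpha\|\mu\|,\qquad L_\nu(u)=\frac12\int\mathcal E[u]^2d\nu_1+\frac\lambda2\int\mathcal B[u]^2d\nu_2. \tag{P}
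$$

In the *empirical* problem, $\nu_1$ and $\nu_2$ are quadrature rules with $K_1$ and $K_2$ points, and $K=K_1+K_2$. In the *continuous* problem they are Lebesgue and surface measure, and we write $L$ for the loss.

Suppose that $\mathcal E$ and $\mathcal B$ depend on $u$ through $N_E$ and $N_B$ linear differential expressions. Shao et al. (2025, Section 2.4) prove that the empirical problem has a minimizer of width

$$
N\le N_EK_1+N_BK_2. \tag{1.2}
$$

Our bounds are expressed through

$$
A=\max\{2,\ J_*^{1/2}/\alpha\}.
$$

Since $J_*\le L_\nu(0)$, bounded data and bounded total quadrature weight give $A\le C/\alpha$ for $\alpha\le1$, uniformly in $K$. The contributions are the following.

- *A representer theorem without $K$.* For $d=1$, every minimizer has width at most $CA^a$. For every $d$, some network of width $CA^a\log^{d-1}(2/\varepsilon)$ has objective at most $(1+\varepsilon)J_*$ (Theorem 5).
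- *The optimal power of $A$.* If the quadrature is not too concentrated, width $CA^{d/(s-2)}\log^d(2/\varepsilon)$ also suffices (Theorem 7).
- *A faster rate with fewer neurons.* For smooth equations with a solution in $\mathcal V$, the residual norm is $O(K^{-1/2-\gamma/d})$ at width $O(K^{1-d/(2s-4)})$ (Theorem 8). The estimates of Shao et al. (2025) give $O(K^{-\min(\gamma,1)/(2d)})$ at width $O(K)$.
- *Lower bounds.* Neither of the exponents $d-1$ and $d/(s-2)$ can be reduced. For $d\ge2$, the order $K$ in (1.2) is attained by exact minimizers, so a tolerance $\varepsilon>0$ is necessary (Theorem 10).

### 1.2 Related studies

#### 1.2.1 Representer theorems

The bound (1.2) rests on Carathéodory-type results that count measurements (Boyer et al., 2019; Bredies and Carioni, 2020). Shao et al. (2026) identify $\mathcal V$, for unrestricted centers, with the Besov space $B^s_{1,1}$, and refer to their earlier theorem for finite width.

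Pieper and Petrosyan (2022) observe that $\ell_1$-regularized ReLU networks keep growing as data are added. They obtain finite width for infinite data by passing to a nonconvex penalty. Theorem 5 shows that, for Gaussians in one dimension, the convex penalty already has this effect.

For an analytic kernel with a single scalar parameter, finite support follows from the identity theorem (see Bernstein and Fernandez-Granda, 2019). That argument does not apply here, because $\Omega$ is two-dimensional even when $d=1$.

#### 1.2.2 Gaussian mixtures

Polyanskiy and Wu (2020) bound the support of the nonparametric maximum likelihood estimator by applying Jensen's formula to a dual variable. We borrow this idea. Han, Shen and Wu (2026) treat all dimensions. Their bound concerns a fixed bandwidth and holds with high probability over a random sample.

Compression by moment matching, and lower bounds from the rank of moment matrices, are established tools for Gaussian mixtures (Ma, Wu and Yang, 2025). For general mixtures they give the logarithmic power $d$. The power $d-1$ obtained here is a consequence of optimality.

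#### 1.2.3 Nonlinear approximation and greedy algorithms

Conditional gradient methods give widths polynomial in $1/\varepsilon$ for convex losses (Bach, 2017). Their linear convergence is known when the minimizer is assumed to be finite and nondegenerate (Pieper and Walter, 2021). Hangelbroek and Ron (2010) prove algebraic $N$-term rates for Gaussians of varying bandwidth.

The proof of Theorem 7 distributes a budget over cells in the spirit of Hangelbroek and Ron. Its count of active cells is modeled on the usual count of active Lasso coordinates (Bickel, Ritov and Tsybakov, 2009).

#### 1.2.4 Error estimates for collocation

Combining stability with a sampling inequality is a standard route to collocation error bounds (Batlle et al., 2025; Bonito et al., 2024). The residual estimate in Theorem 8 follows this route. The new part of that theorem is the width at which the estimate is reached.

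### 1.3 Notation, assumptions and examples

**Assumption 1.** The functions $E$ and $B$ are Borel measurable. They are differentiable in the arguments other than $x$, with gradients of norm at most $\Lambda$. The functions $\mathcal E[0]$ and $\mathcal B[0]$ are bounded, and $\nu_1(D)+\lambda\nu_2(\partial D)\le\Lambda$.

This assumption is in force throughout. It is the setting in which Shao et al. (2025) derive optimality conditions, and their existence theorem shows that (P) has a minimizer.

The gradient bound is used only on a bounded set containing the values and derivatives of networks with $\|\mu\|\le J_*/\alpha+1$. Nonlinearities such as $u^3$ and $|\nabla u|^2$ are therefore covered, with $\Lambda$ depending on that radius.

The next assumption is needed only for Proposition 4 and Theorem 5.

**Assumption 2.** The boundary $\partial Y$ is a finite union of compact subsets of embedded real-analytic hypersurfaces.

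**Example.** Assumption 2 holds when $Y$ is a box, as in the experiments of Shao et al. (2025). For $Y=D_1$ it holds when $D$ is a ball or a polytope. It also holds for $Y=D_1$ and every $D$ when $d=1$, since $\partial D_1$ is then finite.

Unless stated otherwise, the positive constants $a,c,C$ depend only on $d,s,Y,\Lambda$, and may change from line to line. We write $P_r$ for the open complex polydisc of radius $r$ about the origin, in the dimension given by the context. We set

$$
|\psi|_\nu^2=\sum_{|\beta|\le2}\int|\partial^\beta\psi|^2d\nu_1+\lambda\sum_{|\beta|\le1}\int|\partial^\beta\psi|^2d\nu_2.
$$

Assumption 1 gives

$$
\big|L_\nu(u)^{1/2}-L_\nu(v)^{1/2}\big|\le C|u-v|_\nu\le C\|u-v\|_{C^2(\overline D)}. \tag{1.3}
$$

By *moment matching* we mean the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006): given a finite nonnegative measure on a Borel set $Q$ and $n$ integrable real functions, there is a nonnegative measure on at most $n+1$ points of $Q$ with the same mass and the same $n$ integrals.

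### 1.4 Outline of the paper

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 lists what remains open. Appendix A contains an approximation lemma for holomorphic functions.

## 2. Theoretical framework

The argument has three parts.

- **The contact set (Proposition 4).** The dual variable solves a weighted heat equation. This confines the support of a minimizer to zero sets of analytic functions of $d$ variables, and prevents those functions from being too small.
- **Representer theorem (Theorem 5).** On such zero sets, the features lie within $O(e^{-m})$ of a space of dimension $O(m^{d-1})$. Moment matching then produces a small network.
- **Optimal width and convergence (Theorems 7 and 8).** Each occupied cell in position and scale accounts for a definite part of the loss. This limits the number of occupied cells.

### 2.1 Optimality conditions and dual variables

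For $\omega=(y,\sigma)$ and $z=(\xi,t)\in\mathbb R^d\times\mathbb R$, define local coordinates by

$$
\omega\circ z=(y+\sigma\xi,\ \sigma e^t).
$$

For $x\in\mathbb R^d$ and $|\beta|\le2$, the function

$$
f(z)=\partial_x^\beta\varphi(x;\omega\circ z)=(\sigma e^t)^{s-d-|\beta|}(\partial^\beta G_1)\Big(e^{-t}\Big(\frac{x-y}{\sigma}-\xi\Big)\Big)
$$

is entire. Since $\operatorname{Re}e^{-2t}\ge3/4$ for complex $|t|<1/10$, we have

$$
\sup_{P_{1/10}}|f|\le C\sigma^{\gamma+2-|\beta|}e^{-|x-y|/\sigma}. \tag{2.1}
$$

The identity $\partial_\sigma G_\sigma=\sigma\Delta G_\sigma$ gives

$$
\partial_tf=sf+e^{2t}\Delta_\xi f. \tag{2.2}
$$

Fix a minimizer $\bar\mu$ of (P) and put $\bar u=u_{\bar\mu}$. By dominated convergence, $L_\nu$ has a directional derivative $\ell(\psi)$ at $\bar u$ that is linear in $\psi$ and satisfies

$$
|\ell(\psi)|\le C\sum_{|\beta|\le2}\int|\mathcal E[\bar u]|\,|\partial^\beta\psi|\,d\nu_1+C\lambda\sum_{|\beta|\le1}\int|\mathcal B[\bar u]|\,|\partial^\beta\psi|\,d\nu_2. \tag{2.3}
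$$

The normalized dual variable is $q(\omega)=-\alpha^{-1}\ell(\varphi(\cdot\,;\omega))$. It is defined on all of $\mathbb R^d\times(0,\infty)$, and $z\mapsto q(\omega\circ z)$ is an entire solution of (2.2).

Perturbing $\bar\mu$ by multiples of $\delta_\omega$ gives $|q|\le1$ on $\Omega$. Perturbing it by multiples of itself gives $\int q\,d\bar\mu=\|\bar\mu\|$. Hence, as in Shao et al. (2025, Section 2.5),

$$
|q|\le1\ \text{ on }\Omega,\qquad q=\pm1\ \text{ on }\operatorname{supp}\bar\mu^\pm. \tag{2.4}
$$

By (2.1), (2.3) and the Cauchy–Schwarz inequality,

$$
|q(y,\sigma)|\le CA\,\sigma^\gamma e^{-\operatorname{dist}(y,D)/\sigma}\qquad(y\in\mathbb R^d,\ 0<\sigma\le1). \tag{2.5}
$$

In particular, $|q|\le1/2$ whenever $\sigma\le\sigma_*:=cA^{-1/\gamma}$.

The next bound does not involve $A$. This is what makes the final estimates polynomial in $A$.

**Lemma 3.** *For all $\omega\in\mathbb R^d\times(0,1]$ and $z\in P_{1/10}$, we have $|q(\omega\circ z)|\le C$.*

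*Proof.* Put $\vartheta=\sigma^2/2$. The function $v(y,\vartheta)=\sigma^{-s}q(y,\sigma)$ solves the heat equation. By (2.5), it tends to zero locally uniformly outside $\overline D$ as $\vartheta\to0$. Its extension by zero to $\vartheta\le0$ therefore solves the heat equation outside $\overline D$.

Let $\operatorname{dist}(y_0,D)=1/2$. The ball $B(y_0,1/4)$ lies in $Y\setminus\overline D$, so (2.4) gives $|v|\le(2\vartheta)^{-s/2}$ there for $0<\vartheta\le1/2$. The local maximum estimate for the heat equation holds with every exponent $p>0$ (Lieberman, 1996, Chapters VI–VII):

$$
|v(y_0,\vartheta_0)|^p\le C_p\int_{\vartheta_0-1/16}^{\vartheta_0}\int_{B(y_0,1/4)}|v|^p\,dy\,d\vartheta.
$$

For $p=1/s$ and $\vartheta_0\le1/2$, the right side is at most $C\int_0^{1/2}\vartheta^{-1/2}d\vartheta$. Thus $|v(y_0,\vartheta_0)|\le C$.

On $\{\operatorname{dist}(y,D)>1/2\}$, the function $v$ has zero initial values and decays at infinity. The maximum principle gives $|v|\le C$ there for $\vartheta\le1/2$. Together with (2.4), this proves $|q|\le C$ on $\mathbb R^d\times(0,1]$.

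Finally, the semigroup property gives

$$
q(\omega\circ z)=(2e^t)^s\int G_\varsigma(\xi-x)\,q(y+\sigma x,\sigma/2)\,dx,\qquad \varsigma^2=e^{2t}-\tfrac14.
$$

This identity extends to $z\in P_{1/10}$ by analyticity. There $|\varsigma^2-3/4|<1/4$, so the complex Gaussian kernel has bounded $L^1$ norm. ∎

### 2.2 The contact set

Fix a sign and put $w=1\mp q$. Then $w\ge0$ on $\Omega$, and $\operatorname{supp}\bar\mu^\pm$ lies in the *contact set*

$$
Z=\{\omega\in\Omega:w(\omega)=0\}\subset Y\times[\sigma_*,1].
$$

Write $w_\omega(z)=w(\omega\circ z)$. Equation (2.2) becomes

$$
e^{2t}\Delta_\xi w_\omega=s(1-w_\omega)+\partial_tw_\omega. \tag{2.6}
$$

**Proposition 4.** *Under Assumption 2, there is a constant $r>0$ such that $Z$ is covered by at most $CA^{d/\gamma}$ sets of the form*

$$
\{\omega\circ\chi(\zeta):\ \zeta\in\mathbb R^d\cap P_{r/20},\ g(\zeta)=0\},\qquad g=w_\omega\circ\chi. \tag{2.7}
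$$

*Here $\omega\in Z$, and $\chi:P_r\subset\mathbb C^d\to P_{1/10}\subset\mathbb C^{d+1}$ is holomorphic, injective and real on real points. Moreover,*

$$
\eta:=\sup_{P_{r/20}}|g|\ge\exp(-CA^a). \tag{2.8}
$$

*Proof.* **Step 1: construction of $\chi$.** We divide $Z$ into finitely many classes, of three kinds.

(a) *Points $\omega=(y,1)$.* Take $\chi(\zeta)=(\zeta,0)$.

(b) *Points $\omega=(y,\sigma)$ with $y$ in a given compact piece of $\partial Y$.* Parametrize the corresponding hypersurface as a graph $\psi_y$ over its tangent plane, with $\psi_y(0)=y$. By compactness, these maps extend to a fixed complex polydisc with uniformly bounded derivatives. Take
$$\chi(\zeta',t)=\big((\psi_y(\sigma\zeta')-y)/\sigma,\ t\big).$$
For $d=1$ this means $\chi(t)=(0,t)$.

(c) *Interior points of $\Omega$.* Here $w_\omega$ and its gradient vanish at $0$, so (2.6) gives $\Delta_\xi w_\omega(0)=s>d$. After relabeling coordinates, $\partial_{\xi_1}^2w_\omega(0)\ge1$. By Lemma 3 and the implicit function theorem, the zero set of $\partial_{\xi_1}w_\omega$ in a neighborhood of fixed size is a holomorphic graph
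$$\xi_1=\Gamma(\zeta),\qquad \zeta=(\xi_2,\dots,\xi_d,t).$$
Take $\chi(\zeta)=(\Gamma(\zeta),\zeta)$. All nearby interior contact points lie on this graph.

For sufficiently small fixed $r$ and $c$, the set (2.7) contains every point $\omega\circ z$ with $|z|\le c$ that belongs to the class of $\omega$. In each class, choose a maximal subset with a small fixed separation in the metric $(|dy|^2+d\sigma^2)/\sigma^2$. By a volume comparison it has at most $C\sigma_*^{-d}\le CA^{d/\gamma}$ points. This gives the cover, and it remains to prove (2.8).

**Step 2: propagation of smallness.** Let $t_j=t_0-j\delta$ be real, and let $F$ be a vector-valued holomorphic function near $t_0$ with $F(t_0)=0$. We use the maximum norm. Suppose that the following hold for some $n$ and $C_1\ge1$.

1. If $j<n$ and $F$ has been continued to $t_j$ with $|F(t_j)|\le1/4$, then $F$ continues to the disc $|t-t_j|<4\delta$ with $|F|\le C_1$.
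2. If $F$ can be continued to $t_n$, then $|F(t_n)|>1/4$.

Put $\eta_j=\sup_{|t-t_j|<\delta}|F|$. Whenever property 1 applies, Hadamard's three circles theorem with radii $\delta,2\delta,4\delta$ gives $\eta_{j+1}\le(C_1\eta_j)^{1/2}$.

If $\eta_0\le C_1(4C_1)^{-2^n}$, induction gives $\eta_j\le C_1(4C_1)^{-2^{n-j}}\le1/4$ for all $j\le n$, contradicting property 2. Consequently, when $C_1$ is a constant and $n\le C\log A$,

$$
\eta_0\ge\exp(-CA^a). \tag{2.9}
$$

**Step 3: cases (a) and (b).** Take $t_0=0$ and a fixed $\delta\le\min(r/20,1/40)$. Set $F(t)=w(y+te_1,1)$ in case (a), and $F(t)=w(y,\sigma e^t)$ in case (b). Lemma 3 gives property 1. Estimate (2.5) gives property 2 for some $n\le C\log A$. Since $\eta_0\le\eta$, (2.8) follows from (2.9).

**Step 4: case (c).** Let $W(y,t)=w(y,e^t)$ and $\omega=(y_0,e^{t_0})$. We follow a curve toward small bandwidths, defined by

$$
y'(t)=-\frac{\nabla_y\partial_tW}{\Delta_yW}(y(t),t),\qquad y(t_0)=y_0. \tag{2.10}
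$$

Set $F(t)=(W,\partial_tW)(y(t),t)$. In the local coordinates at any point $\omega'$, equation (2.10) has the same form, with $(y,W)$ replaced by $(\xi,w_{\omega'})$.

Suppose that $|F(t_j)|\le1/4$, and let $\omega'=(y(t_j),e^{t_j})$. Equation (2.6) gives
$$\Delta_\xi w_{\omega'}(0)\ge\tfrac34s-\tfrac14\ge2.$$
By Lemma 3 and Cauchy's estimates, the local vector field is holomorphic and bounded on a polydisc of fixed size. The solution therefore continues to $|t-t_j|<4\delta$ for a fixed $\delta>0$. It is real for real $t$, and $|F|\le C_1$ on that disc. This proves property 1. The curve may leave $Y$, but Lemma 3 and (2.6) remain valid there.

Property 2 holds once $e^{t_n}\le\sigma_*$, because then $W\ge1/2$. Hence (2.9) holds.

We finally show that $\eta_0\le C\eta$, after decreasing the constant $\delta$ if necessary. We may assume that $\eta$ is below a small constant, since otherwise (2.8) is clear. Define

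$$
\tilde w(\xi_1,\zeta)=w_\omega(\xi_1,\zeta)-g(\zeta).
$$

Both $\tilde w$ and $\partial_{\xi_1}\tilde w$ vanish on the graph of $\Gamma$, so the full gradient of $\tilde w$ vanishes there. On the graph, the Hessian of $\tilde w$ is therefore a multiple of $\mathbf n\otimes\mathbf n$, where $\mathbf n=(\mathbf n_\xi,\mathbf n_t)=\nabla(\xi_1-\Gamma)$.

The functions $\tilde w$ and $w_\omega$, and their derivatives up to order three, differ by at most $C\eta$ on $P_{r/40}$. In particular, $|\Delta_\xi\tilde w|\ge1$ on a smaller fixed polydisc. On the graph,

$$
\Big(-\frac{\nabla_\xi\partial_t\tilde w}{\Delta_\xi\tilde w},\ 1\Big)=\Big(-\frac{\mathbf n_t\,\mathbf n_\xi}{\mathbf n_\xi\cdot\mathbf n_\xi},\ 1\Big).
$$

The bilinear product of this vector with $\mathbf n$ is zero, so the field is tangent to the graph. Its integral curve through the origin stays on the graph, and $\tilde w=\partial_t\tilde w=0$ along it.

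By Gronwall's inequality along radial segments, this curve stays within $C\eta$ of the local solution of (2.10) for complex times of modulus less than $\delta$. Thus $\eta_0\le C\eta$, and (2.8) follows. ∎

### 2.3 Representer theorem

**Theorem 5 (Width independent of the collocation points).** *Let Assumptions 1 and 2 hold. There are constants $a,C$, depending only on $d,s,Y,\Lambda$, such that every minimizer $\bar\mu$ of (P) has the following properties.*

1. *Its support has Hausdorff dimension at most $d-1$. If $d=1$, its width is at most $CA^a$.*
2. *For every $\varepsilon\in(0,1]$ there is a measure $\mu_\varepsilon=\sum_{n=1}^Nc_n\delta_{\omega_n}$, with $\omega_n\in\operatorname{supp}\bar\mu$ and $\|\mu_\varepsilon\|=\|\bar\mu\|$, such that*

$$
N\le CA^a\log^{d-1}(2/\varepsilon),\qquad J(\mu_\varepsilon)\le(1+\varepsilon)J_*,\qquad \|u_{\mu_\varepsilon}-u_{\bar\mu}\|_{C^2(\overline D)}\le\varepsilon\|\bar\mu\|.
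$$

**Remark 6.** There is no condition on the number or position of the collocation points. The theorem also applies to the continuous problem, for which (1.2) gives no bound. Minimality enters only through (2.4). Theorems 5 and 7 therefore hold for every stationary point, with $J_*$ replaced by its objective value. This matters because (P) is nonconvex for nonlinear equations.

*Proof of Theorem 5.* Consider one set (2.7). By Lemma 3 and (2.8), the function $g(r\,\cdot)/C$ satisfies the hypotheses of Lemma 11 in Appendix A, with $k=CA^a$. It is not identically zero, so its real zero set has dimension at most $d-1$. For $d=1$ it has at most $Ck$ zeros in $P_{1/20}$. Summing over the cover and over both signs proves part 1.

For part 2, partition $\operatorname{supp}\bar\mu^+$ and $\operatorname{supp}\bar\mu^-$ into at most $CA^{d/\gamma}$ Borel sets $Q$, each contained in one set (2.7). Fix $m\in\mathbb N$. By (2.1), the functions

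$$
\zeta\mapsto\partial_x^\beta\varphi(x;\omega\circ\chi(\zeta)),\qquad x\in\mathbb R^d,\ |\beta|\le2,
$$

are holomorphic and uniformly bounded on $P_r$. Lemma 11 provides a single space of dimension at most $CA^am^{d-1}$ that approximates all of them on $Q$ within $Ce^{-m}$.

Apply moment matching to the restriction of $|\bar\mu|$ to $Q$, using the real and imaginary parts of a basis of that space. The integral of each function above changes by at most $Ce^{-m}|\bar\mu|(Q)$. Restoring the signs and summing over $Q$ gives a measure $\mu'$ with $\|\mu'\|=\|\bar\mu\|$. After enlarging $a$, its width is at most $CA^am^{d-1}$, and

$$
\|u_{\mu'}-\bar u\|_{C^2(\overline D)}\le Ce^{-m}\|\bar\mu\|.
$$

We have $\|\bar\mu\|\le J_*/\alpha\le AJ_*^{1/2}$. Choose $m=\lceil\log(CA/\varepsilon)\rceil$ with $C$ large. Then the stated $C^2$ bound holds, and (1.3) gives

$$
L_\nu(u_{\mu'})^{1/2}\le L_\nu(\bar u)^{1/2}+\tfrac\varepsilon3J_*^{1/2}. \tag{2.11}
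$$

Squaring and using $L_\nu(\bar u)\le J_*$ yields $J(\mu')\le(1+\varepsilon)J_*$. Finally, $m\le C\log A\,\log(2/\varepsilon)$, and the power of $\log A$ is absorbed by enlarging $a$ again. ∎

### 2.4 Dependence on the regularization parameter

At the price of one more logarithm, the exponent $a$ can be replaced by its optimal value.

**Theorem 7.** *Let $\tau\in(0,1]$ satisfy $J_*^{1/2}\tau^{s-2}\le\alpha$; for example, $\tau=A^{-1/(s-2)}$. Suppose that*

$$
\nu_1(B(x,\tau))+\lambda\tau^2\nu_2(B(x,\tau))\le\kappa\tau^d\qquad\text{for all }x\in\mathbb R^d. \tag{2.12}
$$

*Then, for every minimizer $\bar\mu$ and every $\varepsilon\in(0,1]$, there is a measure $\mu_\varepsilon$ supported in $\operatorname{supp}\bar\mu$ with $\|\mu_\varepsilon\|=\|\bar\mu\|$, $J(\mu_\varepsilon)\le(1+\varepsilon)J_*$, and width*

$$
N\le C\tau^{-d}\log^d(2/\varepsilon).
$$

*Here $C$ also depends on $\kappa$.*

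For fixed $\lambda$ and a Lipschitz domain, (2.12) holds for the continuous problem. It also holds for quasi-uniform points of spacing $h\le\tau$ with weights of order $h^d$ in $D$ and $h^{d-1}$ on $\partial D$.

*Proof.* We may assume that $M:=\|\bar\mu\|>0$.

**Step 1: counting active cells.** Let $\sigma_j=e^{-j/30}$ for $j\ge0$. The cells of level $j$ are

$$
Q=\big\{(y_Q,\sigma_j)\circ z:\ z\in[0,\tfrac1{30})^d\times(-\tfrac1{30},0]\big\},\qquad y_Q\in\tfrac{\sigma_j}{30}\mathbb Z^d.
$$

The cells of all levels partition $\mathbb R^d\times(0,1]$. Call a cell *active* if it meets $\operatorname{supp}\bar\mu$, and let $n_j$ be the number of active cells of level $j$. Put

$$
e_Q(x)=e^{-|x-y_Q|/\sigma_j},\qquad b_j=\sigma_j/\tau,\qquad \theta_j=b_j^\gamma\max(1,b_j)^{1+d/2}.
$$

On each level, $\sum_Qe_Q\le C$. Summing (2.12) over a grid of spacing comparable to $\tau$ gives

$$
\sigma_j^{2\gamma}\int e_Q\,d(\nu_1+\lambda\sigma_j^2\nu_2)\le C\tau^{2\gamma+d}\theta_j^2. \tag{2.13}
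$$

Every active cell contains a point where $|q|=1$. By (2.1), (2.3), the Cauchy–Schwarz inequality and (2.13),

$$
\alpha^2\le C\tau^{2\gamma+d}\theta_j^2\Big(\int e_Q\,\mathcal E[\bar u]^2d\nu_1+\lambda\int e_Q\,\mathcal B[\bar u]^2d\nu_2\Big).
$$

Sum over the active cells of level $j$ and use $J_*\le\alpha^2\tau^{-2\gamma-2d}$. This gives $n_j\le C\tau^{-d}\theta_j^2$. Since $Y$ is bounded, we also have $n_j\le C\sigma_j^{-d}$. Hence

$$
n_j\le C\tau^{-d}\min(b_j^{2\gamma},b_j^{-d}). \tag{2.14}
$$

**Step 2: compression in a cell.** Solve (2.2) for $\partial_{\xi_1}^2f$ and differentiate. By induction on the order in $\xi_1$, the derivatives of $f$ at $0$ of total order less than $m$ are determined linearly by those among them of order at most one in $\xi_1$. The Taylor polynomials of degree less than $m$ of all solutions of (2.2) thus lie in a space of dimension at most $2m^d$.

On $\overline P_{1/30}$, the Taylor remainder is at most $2e^{-m}\sup_{P_{1/10}}|f|$. Apply moment matching to $\bar\mu^+$ and $\bar\mu^-$ in an active cell $Q$, with $m=m_Q$. This leaves at most $Cm_Q^d$ atoms. By (2.1), it changes $\partial^\beta\bar u(x)$ by at most

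$$
Ce^{-m_Q}|\bar\mu|(Q)\,\sigma_j^{\gamma+2-|\beta|}e_Q(x).
$$

**Step 3: choice of $m_Q$.** With $\varepsilon'=c\varepsilon$, take

$$
m_Q=1+\Big\lceil\log\frac1{\varepsilon'}+\log_+\frac{|\bar\mu|(Q)}{M\tau^d}+\log_+\theta_j\Big\rceil.
$$

We have $(\log_+x)^d\le Cx$ and $\sum_Q|\bar\mu|(Q)=M$. Together with (2.14), this gives

$$
\sum_{Q\text{ active}}m_Q^d\le C\tau^{-d}\log^d(2/\varepsilon).
$$

Let $\psi_j$ be the change in the network caused by level $j$. By the choice of $m_Q$,

$$
|\partial^\beta\psi_j|\le\frac{C\varepsilon'M\tau^d}{\max(1,\theta_j)}\,\sigma_j^{\gamma+2-|\beta|}\sum_{Q\text{ active, level }j}e_Q.
$$

Use $(\sum e_Q)^2\le C\sum e_Q$, estimate (2.13), and $\gamma+d=s-2$ to obtain

$$
|\psi_j|_\nu\le C\varepsilon'M\tau^{s-2}(n_j\tau^d)^{1/2}.
$$

By (2.14), $\sum_j(n_j\tau^d)^{1/2}\le C$. Also $M\tau^{s-2}\le J_*\tau^{s-2}/\alpha\le J_*^{1/2}$. For $c$ small, (1.3) now gives (2.11), and we conclude as before. ∎

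### 2.5 Convergence analysis for the compressed network

**Theorem 8.** *Let $D$ be a smooth bounded domain. Suppose that $E=E_0-f_{\mathcal E}(x)$ and $B=B_0-f_{\mathcal B}(x)$ with $E_0,B_0\in C^\infty$, and that (1.1) has a solution $u\in\mathcal V$. Take quasi-uniform collocation points of spacing $h$ in $D$ and on $\partial D$, with weights comparable to $h^d$ and $h^{d-1}$. Set $\alpha=h^{2s-4-d}$. For small $h$, every $\mu$ with $J(\mu)\le2J_*$ satisfies*

$$
L(u_\mu)^{1/2}\le CK^{-1/2-\gamma/d}.
$$

*At least one such $\mu$ has width $N\le CK^{1-d/(2s-4)}$. The constant depends on the problem and the quasi-uniformity constants, but not on $h$.*

**Remark 9.** Under the well-posedness and embedding assumptions of Shao et al. (2025), one has $\|v-u\|_{\mathcal U}\le CL(v)^{\theta/2}$ on bounded subsets of $\mathcal V$. Here $\mathcal U$ is their solution space, and $\theta$ is either $1$ or their interpolation exponent. Theorem 8 then bounds the error by $CK^{-\theta(1/2+\gamma/d)}$.

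This rate uses more smoothness of $E$ and $B$ than they assume, but the gain in width does not. Their finite-$K$ error bound takes a comparison function $u^\delta\in\mathcal V$, sets $\alpha=\delta/\|u^\delta\|_{\mathcal V}$, and uses minimality only through $J\le3\delta$. Up to constants, it therefore applies whenever $J(\mu)\le2J_*$. With $S=\|u^\delta\|_{\mathcal V}^2/\delta\ge1$ and their quasi-uniform points, Theorem 7 reduces the guaranteed width from $O(S^{d/\min(\gamma,1)})$ to $O(S^{d/(2s-4)})$.

*Proof of Theorem 8.* We have $K\asymp h^{-d}$ and $J_*\le\alpha\|u\|_{\mathcal V}$. Thus Theorem 7 applies with
$$\tau=c\alpha^{1/(2s-4)}=ch^{1-d/(2s-4)},$$
which exceeds $h$ when $h$ is small. Taking $\varepsilon=1$ gives the width bound.

Let $\bar s=\gamma+d/2$, so that $\alpha=h^{2\bar s}$. By scaling, the features are uniformly bounded in $H^{\bar s+2}(\mathbb R^d)$. If $J(\mu)\le2J_*$, then $\|\mu\|\le2\|u\|_{\mathcal V}$, so $u_\mu$ and $u$ are bounded in $H^{\bar s+2}(D)$.

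Since $\bar s>d/2$, composition with smooth functions maps bounded subsets of $H^{\bar s}(D)$ and $H^{\bar s+1}(D)$ to bounded subsets. Hence $\mathcal E[u_\mu]=\mathcal E[u_\mu]-\mathcal E[u]$ is bounded in $H^{\bar s}(D)$. In the same way, using the trace theorem, $\mathcal B[u_\mu]$ is bounded in $H^{\bar s}(\partial D)$.

The sampling inequality of Arcangéli, López de Silanes and Torrens (2007) states the following. On a bounded Lipschitz domain in $\mathbb R^n$, for $\bar s>n/2$ and points $x_k$ of small fill distance comparable to $h$,

$$
\|e\|_{L^2}^2\le C\Big(h^n\sum_k|e(x_k)|^2+h^{2\bar s}\|e\|_{H^{\bar s}}^2\Big).
$$

Apply it in $D$ and in finitely many charts of $\partial D$. For $d=1$ the boundary is finite and is sampled completely. We obtain
$$L(u_\mu)\le C\big(L_\nu(u_\mu)+h^{2\bar s}\big)\le Ch^{2\bar s},$$
which is the claim. ∎

## 3. Lower bounds

All three obstructions occur for the Poisson problem

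$$
\mathcal E[u]=-\Delta u-f_{\mathcal E},\qquad\mathcal B[u]=u-f_{\mathcal B}
$$

on $D=B(0,R)$, with $R^2>d$, $Y=D_1$ and $\lambda=1$.

**Theorem 10.**

1. *Let $d\ge2$ and fix $\alpha>0$. For all large $n$ there is an empirical problem with $K_1=K_2=n$ for which every minimizer has width at least $n/(10(d+2))$. The data, $\Lambda$ and $A$ are bounded independently of $n$.*
2. *Let $d\ge2$ and fix $\alpha>0$. There are analytic data such that, for small $\varepsilon$, every $\mu$ with $J(\mu)\le(1+\varepsilon)J_*$ in the continuous problem has width*
$$
N\ge c_\alpha\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{d-1}.
$$
*For each such $\varepsilon$, the same bound eventually holds along any sequence of quadrature rules converging weakly to Lebesgue and surface measure. In particular, the widths of the exact empirical minimizers tend to infinity.*
3. *Let $d\ge1$. For small $\alpha$ there are data with a solution $u$ satisfying $\|u\|_{\mathcal V}\le1$ such that every $\mu$ with $J(\mu)\le2J_*$ in the continuous problem has width*
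$$
N\ge c\alpha^{-d/(2s-4)}\ge cA^{d/(s-2)}.
$$

*Proof.* Parts 1 and 2 share a construction. Given $\nu_2\ne0$, put

$$
p(\omega)=\int\varphi(x;\omega)\,d\nu_2(x),\qquad p_*=\max_\Omega p,\qquad q=p/p_*.
$$

Then $0\le q(y,\sigma)\le\sigma^{s-d}q(y,1)\le\sigma$. A maximizer of $p(\cdot,1)$ over $\mathbb R^d$ is a critical point, hence a weighted mean of points of $\operatorname{supp}\nu_2$. In particular, it lies in $\overline D$.

Let $\bar\mu\ge0$ be supported in $\{q=1\}$. Put $\bar u=u_{\bar\mu}$, $f_{\mathcal E}=-\Delta\bar u$ and $f_{\mathcal B}=\bar u+\alpha/p_*$. Expanding the boundary term gives

$$
J(\mu)-J(\bar\mu)=\frac12\int|\Delta(u_\mu-\bar u)|^2d\nu_1+\frac12\int|u_\mu-\bar u|^2d\nu_2+\alpha\Big(\|\mu\|-\int q\,d\mu\Big). \tag{3.1}
$$

All three terms are nonnegative, so $\bar\mu$ is a minimizer.

**Part 1.** Let $\nu_2$ give weight $1/n$ to each of $n$ equally spaced points $x_k$ on a great circle of $\partial D$. Let $\nu_1$ be any rule with $n$ points and mass one.

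A maximizer $y_*$ of $p(\cdot,1)$ lies in the plane of this circle. It is not the origin, where the Laplacian within that plane equals $(R^2-2)p(0,1)>0$. The rotations $y_1,\dots,y_n$ of $y_*$ by multiples of $2\pi/n$ are also maximizers.

The matrix $(\varphi(x_k;y_l,1))_{k,l}$ is circulant. Put $b=R|y_*|\in(0,R^2]$. Up to a common nonzero factor, its eigenvalues are

$$
\sum_{m\equiv j\ (\mathrm{mod}\ n)}I_{|m|}(b)\,e^{im\vartheta},\qquad 0\le j<n,
$$

where $\vartheta$ is a fixed angle and $I_m$ is the modified Bessel function. The power series of $I_m$ gives $0<I_{m+1}(b)\le bI_m(b)/(2m+2)$. For large $n$ and $n/8\le j\le n/4$, the term $m=j$ therefore exceeds the sum of the moduli of all the others. Thus the matrix has rank at least $n/10$.

Take $\bar\mu=\sum_lc_l\delta_{(y_l,1)}$ with $(c_l)\in(0,1/n)^n$. By (3.1), every minimizer for the corresponding data has the boundary values $(\bar u(x_k))_k$. As the coefficients vary, these vectors fill a set of dimension at least $n/10$.

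Networks of width at most $N$ depend smoothly on $N(d+2)$ parameters. Their boundary vectors therefore form a set of Hausdorff dimension at most $N(d+2)$. For some choice of coefficients, every minimizer must then satisfy $N(d+2)\ge n/10$. The uniform bounds follow from $\|\bar\mu\|\le1$ and $p_*\ge p(0,1)\ge c$.

**Part 2.** In this part, constants may depend on $\alpha$. For surface measure, $p(\cdot,1)$ is radial and has Laplacian $(R^2-d)p(0,1)>0$ at the origin. Its maximum is therefore attained on a sphere $|y|=r_0>0$. Let $\bar\mu$ be the uniform probability measure on this sphere, at $\sigma=1$.

Suppose that $\mu$ has width $N<\infty$ and $J(\mu)\le(1+\varepsilon)J_*$. Combine (3.1) with the standard estimate $\|e\|_{L^2(D)}\le C(\|\Delta e\|_{L^2(D)}+\|e\|_{L^2(\partial D)})$ on a ball. This gives

$$
\|u_\mu-\bar u\|_{L^2(D)}\le C\varepsilon^{1/2},\qquad\int(1-\sigma)\,d|\mu|\le C\varepsilon.
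$$

Since $|\partial_\sigma\varphi|\le C$, setting all bandwidths equal to one changes $u_\mu$ uniformly by at most $C\varepsilon$. After multiplication by a constant times $e^{|x|^2/2}$, we obtain $\|U-V\|_{L^2(D)}\le C\varepsilon^{1/2}$, where

$$
U(x)=\int e^{x\cdot y}\,d\bar\mu,\qquad V(x)=\sum_{n=1}^Nc_n'e^{x\cdot y_n}.
$$

Let $T_U$ and $T_V$ be the integral operators on $L^2(B(0,R/2))$ with kernels $U(x+x')$ and $V(x+x')$. Then $\|T_U-T_V\|\le C\varepsilon^{1/2}$ and $\operatorname{rank}T_V\le N$. Moreover,

$$
\langle T_UH,H\rangle=\int\Big|\int_{B(0,R/2)}e^{x\cdot y}H(x)\,dx\Big|^2d\bar\mu.
$$

By the Funk–Hecke formula, averaging against $e^{b\,\theta\cdot\theta'}$ over the unit sphere multiplies a spherical harmonic of degree $j$ by

$$
\Gamma(d/2)\,(2/b)^{d/2-1}I_{j+d/2-1}(b)\ \ge\ \frac{\Gamma(d/2)\,(b/2)^j}{\Gamma(j+d/2)},
$$

where $\Gamma$ now denotes the gamma function. Integrating in the radius and using the orthogonality of different degrees, we get

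$$
\langle T_UH,H\rangle\ge e^{-Ck\log k}\|H\|^2
$$

for all harmonic polynomials $H$ of degree at most $k$, where $k\ge2$.

These polynomials form a space of dimension at least $ck^{d-1}$. For some $k\le C(N+1)^{1/(d-1)}$, this space contains a nonzero element of $\ker T_V$. Hence $e^{-Ck\log k}\le C\varepsilon^{1/2}$, which gives the stated bound.

Now consider a weakly convergent sequence of quadrature rules. The residuals of networks in a norm ball are uniformly bounded and equicontinuous. The empirical objectives therefore converge uniformly on such balls. Their $(1+\varepsilon)$-minimizers have bounded norm, and the continuous minimum is positive. Eventually they are $(1+2\varepsilon)$-minimizers of the continuous problem, and the bound applies after adjusting $c_\alpha$.

**Part 3.** For a small $\tau>0$, take the data of the solution

$$
u=\frac1{|Y|}\int_Y\cos(y_1/\tau)\,\varphi(\cdot\,;y,\tau)\,dy.
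$$

Then $\|u\|_{\mathcal V}\le1$ and $J_*\le\alpha$. Uniformly on $D$,

$$
\Delta u=-|Y|^{-1}e^{-1/2}\tau^{s-2}\cos(x_1/\tau)+O(e^{-c/\tau^2}).
$$

Let $\mu$ have $N$ atoms $(y_n,\sigma_n)$ and satisfy $J(\mu)\le2J_*$. Then $\|\mu\|\le2$ and $\|\Delta(u_\mu-u)\|_{L^2(D)}\le2\alpha^{1/2}$.

Fix a nonzero, nonnegative, radial $\psi\in C_c^\infty(B(0,1))$, an integer $k$ with $2k+2\ge s+1$, and a number $b\ge2$. Let $I$ be the set of $i\in\mathbb Z^d$ such that $B(2\pi\tau i,\tau)\subset D$ and $|2\pi\tau i-y_n|\ge b\tau$ for all $n$. Define

$$
\Psi(x)=\sum_{i\in I}(\Delta^k\psi)(x/\tau-2\pi i).
$$

Suppose that $N\le cb^{-d}\tau^{-d}$. Each center excludes at most $Cb^d$ indices, so $\#I\ge c\tau^{-d}$. Since $\int\cos(x_1)\Delta^k\psi\ne0$, for small $\tau$ we have

$$
|\langle\Delta u,\Psi\rangle|\ge c\tau^{s-2},\qquad\|\Psi\|_{L^2}\le C,
$$

with constants independent of $b$.

Put $z=\sigma_n/\tau$. Integration by parts gives

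$$
|\langle\Delta\varphi(\cdot\,;y_n,\sigma_n),\Psi\rangle|\le C\tau^{s-2}z^s\int_{|x|\ge b-1}|\Delta^{k+1}G_z|\le C\tau^{s-2}z^{s-2k-2}e^{-(b-1)/z}\le\frac{C\tau^{s-2}}b.
$$

Consequently $c\tau^{s-2}\le C\tau^{s-2}/b+C\alpha^{1/2}$. This is false if $b$ is a large constant and $\tau=C'\alpha^{1/(2s-4)}$ with $C'$ large. Thus $N\ge c\alpha^{-d/(2s-4)}$. Finally, $A\le\alpha^{-1/2}$ for small $\alpha$. ∎

## 4. Conclusion and discussion

The answer to the question raised by (1.2) depends on the dimension. For $d=1$, the width of every minimizer is bounded independently of the collocation points. For $d\ge2$, exact minimizers may use a number of neurons proportional to $K$. Even then, at fixed $\alpha$, all but $O(\log^{d-1}(2/\varepsilon))$ of them can be removed at relative cost $\varepsilon$, provided that the remaining ones are reweighted.

Three questions remain open. We have not determined the best exponent $a$ in Theorem 5; Theorem 10 shows only that $a\ge d/(s-2)$. The upper and lower bounds in $\varepsilon$ differ by a factor $(\log\log(1/\varepsilon))^{d-1}$. Finally, the compression starts from a stationary point, so it does not bound the widths of the iterates of a training algorithm.

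## Appendix A. Holomorphic functions on a zero set

Approximating bounded holomorphic functions of $d$ variables within $e^{-m}$ on a smaller polydisc requires a space of dimension of order $m^d$; see Bandtlow and Nivoche (2022) for this classical subject. On a zero set, one power of $m$ is saved. We need an explicit dependence on the defining function, and obtain it from Szegő's lower bound for Toeplitz determinants.

**Lemma 11.** *Let $g$ be holomorphic on $P_1\subset\mathbb C^d$, with $|g|\le1$ and $\sup_{P_{1/20}}|g|\ge e^{-k}$, where $k\ge1$. For every $m\in\mathbb N$ there is a space $X$ of bounded holomorphic functions on $P_{1/20}$, with $\dim X\le3^dkm^{d-1}$, such that*

$$
\inf_{f_m\in X}\ \sup_{\{g=0\}\cap P_{1/20}}|f-f_m|\le C_d\,e^{-m}\sup_{P_1}|f|
$$

*for every bounded holomorphic $f$ on $P_1$. If $d=1$, then $g$ has at most $Ck$ zeros in $P_{1/20}$.*

*Proof.* Put $\varrho=e^{-2}$. Let $H_1$ and $H_\varrho$ be the Hardy spaces $H^2$ of $P_1$ and $P_\varrho$, with normalized measure on the respective tori. The restriction map $T:H_1\to H_\varrho$ has singular values $\varrho^{|\beta|}$, $\beta\in\mathbb N_0^d$. All integrals below are over the torus of radius $\varrho$.

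Since $1/20<\varrho/2$, the Poisson kernel of $P_\varrho$ is at least $3^{-d}$ at points of $P_{1/20}$. The function $\log|g|$ is plurisubharmonic and nonpositive. Therefore

$$
\int\log|g|\ge-3^dk. \tag{A.1}
$$

Let $\Pi$ be the space of polynomials of degree less than $m$, and let $n_0=\dim\Pi\le m^d$. Choose an $H_\varrho$-orthonormal basis $(e_i)$ of $\Pi$ that diagonalizes the form $\pi\mapsto\int|g\pi|^2$. The sum $\sum_i|e_i|^2$ does not depend on the orthonormal basis. Computing it with normalized monomials shows that it equals $n_0$ on the torus. By Jensen's inequality and (A.1),

$$
\prod_i\int|g|^2|e_i|^2\ge\exp\Big(\int\sum_i|e_i|^2\log|g|^2\Big)\ge e^{-2\cdot3^dkn_0}.
$$

Let $\Theta=\prod_{|\beta|<m}\varrho^{|\beta|}$. By the last estimate, the vectors $gz^\beta$ with $|\beta|<m$ have volume at least $\Theta e^{-3^dkn_0}$ in $H_\varrho$, where volume means the square root of the Gram determinant. By Hadamard's inequality, their volume in $H_1$ is at most one. Thus $T$ multiplies volumes in $g\Pi$ by at least $\Theta e^{-3^dkn_0}$.

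Let $Q$ be the orthogonal projection of $H_\varrho$ onto $g\Pi$, and let $S=(I-Q)T$ have singular values $s_1\ge s_2\ge\cdots$. If $s_n>0$, the first $n$ right singular vectors of $S$ are orthogonal to $g\Pi$, because $g\Pi\subset\ker S$.

Consider the span of these $n$ vectors and $g\Pi$. On this space, the volume factor of $T$ equals its factor on $g\Pi$ times $s_1\cdots s_n$. This factor cannot exceed the product of the $n_0+n$ largest singular values of $T$, which is at most $\Theta\varrho^{mn}$. Hence

$$
s_n\le\exp\big(3^dkn_0/n-2m\big).
$$

For $n=\lceil3^dkm^{d-1}\rceil$ we obtain $s_n\le e^{-m}$.

Let $X$ be spanned by the first $n-1$ left singular vectors of $S$. Write $Tf=QTf+Sf$. The first term vanishes on $\{g=0\}$. The second lies within $e^{-m}\|f\|_{H_1}$ of $X$ in $H_\varrho$. Point evaluations on $P_{1/20}$ are uniformly bounded on $H_\varrho$, which proves the approximation statement.

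For $d=1$, choose $z_0\in P_{1/20}$ with $|g(z_0)|\ge e^{-k}/2$. Jensen's formula on the discs of radii $1/10$ and $9/10$ about $z_0$ bounds the number of zeros in $P_{1/20}$ by $(k+\log2)/\log9$. ∎
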